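\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pt}{\mathcal P_2}
\newcommand{\pf}{\noindent{\bf Proof}\quad}
\newcommand{\eop}{\hfill$\Box$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spec}{sp}

\begin{document}
\title{\textbf{Mean Field Control with Common Noise:\\ When the Optimal Feedback Determines\\ the Whole Distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider mean field control problems on $\R^d$ with linear dynamics and a quadratic control cost, in which the particles interact only through their conditional mean. The common noise is additive and non-degenerate, and the idiosyncratic noise is non-degenerate or absent. For quadratic individual costs, the optimal feedback sees only the mean of the distribution. We show that other smooth individual costs lead to the opposite extreme. Suppose that the interaction costs are convex with a strictly convex sum, and that there is a Lipschitz optimal feedback, as is the case for convex individual costs. Suppose also that the Hessian of the individual terminal cost (of the running cost, if the terminal cost is quadratic) has no period and no constant off-diagonal block. Then, at every time before the horizon, the map from the distribution to the optimal feedback is \emph{injective}, and the value function is strictly convex along mixtures. By contrast, without common noise, $d$ statistics suffice for a terminal interaction. For non-convex interaction costs which are convex on some ball, with a strongly convex sum there, we prove that a bounded number of continuous statistics describes the feedback near the horizon if and only if the individual costs are quadratic. For convex data we also deduce a lower bound for the $N$-particle systems.
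\end{abstract}

\textbf{2020 AMS Mathematics subject classification:} 49N80, 49L12, 60H30, 93B07.

\textbf{Keywords:} Mean field control, Common noise, Hamilton-Jacobi equation, Dimension reduction, Strict monotonicity, $N$-particle systems.

\section{Introduction}

This paper asks how much of the distribution one must know in order to act optimally in the following mean field control problem. The state in $\R^d$ evolves according to
\begin{equation}\label{sde}
X_s=\xi+\int_t^s(AX_r+\alpha_r)\,dr+\sigma(W_s-W_t)+\sigma_0(W^0_s-W^0_t),\qquad s\in[t,T],
\end{equation}
where $\xi$ has law $\mu$, $W$ is the idiosyncratic noise and $W^0$ is the common noise. With $m_s$ the conditional mean of $X_s$ given the common noise, the cost is
\begin{equation}\label{cost}
J(t,\xi;\alpha):=\E\Big\{\int_t^T\Big[\frac12|\alpha_s|^2+f(X_s)+q(m_s)\Big]ds+h(X_T)+g(m_T)\Big\}.
\end{equation}
We call $f,h$ the individual costs and $q,g$ the interaction costs. Write $\bar\mu$ for the mean of $\mu$. The Hamilton-Jacobi equation of the value function $V(t,\mu):=\inf_\alpha J(t,\xi;\alpha)$ is
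\begin{equation}\label{hj}
\left\{
\begin{aligned}
&\partial_tV+\int\Big[Ax\cdot\partial_\mu V-\frac12|\partial_\mu V|^2+\frac12\tr\big((\sigma\sigma^\top+\sigma_0\sigma_0^\top)\partial_{x\mu}V\big)+f(x)\Big]\mu(dx)\\
&\qquad+\frac12\iint\tr\big(\sigma_0\sigma_0^\top\partial_{\mu\mu}V\big)\mu(dx)\mu(d\tilde x)+q(\bar\mu)=0,\\
&V(T,\mu)=\int h\,d\mu+g(\bar\mu),
\end{aligned}
\right.
\end{equation}
and the optimal feedback is $-U$, where $U(t,x,\mu)=\partial_\mu V(t,\mu,x)$.

Li, Mou, Wu and Zhou \cite{LMWZ} studied such problems in dimension one, with quadratic $f,h$ and non-convex $q,g$. As in the games of \cite{Tch,LMWZg}, the common noise turns the problem into a non-degenerate parabolic equation in the mean. They describe their Hamilton-Jacobi equation as inherently infinite-dimensional. However, the formula for $\partial_\mu V$ which they obtain shows that the feedback depends only on the mean, and that $V$ depends only on the mean and the variance. It is therefore natural to ask when \eqref{hj} really is infinite-dimensional, and whether a better choice of statistics could carry their method beyond linear-quadratic (LQ) models.

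The general theory \cite{Ahuja,CDLL,CD,GMMZ} constructs solutions on the whole Wasserstein space, and does not decide how much of that space they use. Lasry, Lions and Seeger \cite{LLS} gave sufficient conditions for dimension reduction in deterministic games. In economics, the method of Krusell and Smith \cite{KS} replaces the distribution by a few moments. Moll and Ryzhik \cite{MR} stress that the distribution remains a state variable of the master equation even when the agents care only about a few prices. We know of no earlier proof that the whole distribution is needed when the interaction is through the mean alone.

We prove four results. All of them use the standing assumption (A1), under which $\sigma_0$ is invertible and $\sigma$ is invertible or zero. Assumption (A2) is the existence of a Lipschitz feedback, which holds for convex data and for short horizons. Assumption (A3) excludes periodic and separable individual costs; it holds, for instance, if $h$ is a quadratic plus a non-zero integrable function.

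\begin{itemize}
\item Under (A2) and (A3), if $q,g$ are convex and $q+g$ is strictly convex, then $\mu\mapsto U(t,\cdot,\mu)$ is injective for every $t<T$ (Theorem \ref{main}). Thus a statistic from which the feedback can be computed, whatever its dimension or regularity, loses no information about $\mu$. Moreover $V(t,\cdot)$ is strictly convex along every mixture, although the costs are affine along all mixtures which preserve the mean.
\item Under (A2) and (A3), with no convexity, the law of the future path of the mean determines $\mu$ (Theorem \ref{forecast}).
\item If $q,g$ are convex on some ball and $D^2(q+g)>0$ there, then the number of continuous statistics needed for the feedback stays bounded as $t\uparrow T$ if and only if $f$ and $h$ are quadratic (Theorem \ref{nonconvex}). Neither (A2) nor (A3) is assumed here.
\item For convex data, with (A3) and $q+g$ strictly convex, any fixed number of continuous statistics leaves an error in the $N$-particle feedback which does not vanish as $N\to\infty$ (Theorem \ref{particles}).
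\end{itemize}

Each result concerns one fixed problem. The statistics may be nonlinear and tailored to the data, and they are not required to satisfy a closed equation. The common noise may be arbitrarily small, but it cannot be removed: for $\sigma_0=0$ and $q=0$, $d$ statistics suffice (Example \ref{nonoise}). We give no rate for approximate reductions, so our results do not preclude good accuracy with few moments.

The proof starts from the inequality of Lasry and Lions \cite{LL}. It shows that two populations with the same feedback today have the same terminal mean for almost every path of the common noise. We then perturb that path just before $T$. A shift translates both populations, and a closed loop moves them along the vector fields $D^2h(x)e$ or $D^2f(x)e$. By combining these two operations we show, frequency by frequency, that the terminal distributions have the same Fourier transform. Backward uniqueness then identifies the initial distributions.

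Several of these ideas have a history. The loops play the role of brackets in H\"ormander's theorem, and Lemma \ref{needle} is in the spirit of Norris's lemma \cite{Norris}. The generation of Fourier modes resembles that used for the Navier-Stokes equations in \cite{AS,MP}. Lie algebras were used to rule out finite-dimensional filters in \cite{HMS}, and the Borsuk-Ulam theorem is a standard tool against continuous encodings \cite{DHM}.

Section 2 formulates the problems and the assumptions. Section 3 proves the first two results and gives examples. Sections 4 and 5 treat non-convex data and the $N$-particle systems. Two auxiliary lemmas are proved in the Appendix.

\section{Problem formulation}

Let $\Pt$ be the set of probability measures on $\R^d$ with $\|\mu\|^2:=\int|x|^2d\mu<\infty$, with the Wasserstein distance $W_2$. We write $\langle\mu,\phi\rangle=\int\phi\,d\mu$, and $\tau_z\mu$ for the image of $\mu$ under $x\mapsto x+z$. The word \emph{quadratic} refers to a polynomial of degree at most two. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and its law is $\mathcal L(\cdot)$.

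\subsection{Mean field control}

Let $W,W^0$ be independent $d$-dimensional Brownian motions. Initial states are measurable with respect to an atomless $\sigma$-algebra independent of them. Given the initial time $t$, let $\mathcal F_s$ be generated by this $\sigma$-algebra and the increments of $(W,W^0)$ on $[t,s]$. Controls are square integrable and progressively measurable.

\medskip
\textbf{Problem (MF).} Minimize \eqref{cost} subject to \eqref{sde}.

\medskip
\textbf{(A1).} $A,\sigma,\sigma_0$ are $d\times d$ matrices, $\sigma_0$ is invertible, and $\sigma$ is invertible or zero. The functions $f,h$ are smooth, and their derivatives of each order $\ge2$ are bounded. The functions $q,g$ are $C^2$ with bounded Hessians.

\medskip
Let $U:[0,T]\times\R^d\times\Pt\to\R^d$ be continuous, and Lipschitz in $(x,\mu)$ uniformly in time. Put $w(s,x,\mu):=Ax-U(s,x,\mu)$. Since the noise is additive, for each continuous path $\omega$ with $\omega_t=0$ there is a unique solution of
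\begin{equation}\label{flow}
X^{x,\mu}_s=x+\int_t^sw(r,X_r^{x,\mu},\mu_r)\,dr+\sigma(W_s-W_t)+\sigma_0\omega_s,\qquad
\mu_s=\int\mathcal L(X_s^{x,\mu})\,\mu(dx).
\end{equation}
Here the law is taken with $\omega$ fixed. The solution is continuous and non-anticipative in $\omega$. Unless stated otherwise, we evaluate it at $\omega=W^0-W^0_t$. Define the mean and the \emph{prices}
\[
m_s^\mu:=\bar\mu_s,\qquad p^\mu_s:=\nabla q(m^\mu_s),\qquad \pi^\mu:=\nabla g(m_T^\mu).
\]
A single particle which starts from $x$, follows \eqref{sde} and takes these prices as given has the value
\begin{equation}\label{indiv}
u(t,x,\mu):=\inf_\alpha\E\Big\{\int_t^T\Big[\frac12|\alpha_s|^2+f(X_s)+p_s^\mu\cdot X_s\Big]ds+h(X_T)+\pi^\mu\cdot X_T\Big\}.
\end{equation}

\textbf{(A2).} There is a function $U$ as above such that, for all $(t,x,\mu)$, the control $-U(s,X_s^{x,\mu},\mu_s)$ is optimal in \eqref{indiv}, and $\nabla_xu(t,x,\mu)=U(t,x,\mu)$.

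\medskip
This is the control-theoretic form of the master equation obtained by differentiating \eqref{hj} in $\mu$. It asks for no derivative of $U$ in $\mu$. The next lemma is of a standard type (see \cite{Ahuja} and \cite[Vol.~II, Chapter 5]{CD}); the argument is recalled in the Appendix.

\begin{lemma}\label{exist}
Suppose {\rm(A1)}. There is $T_0>0$, depending only on $A$ and the bounds on the Hessians, with the following property. If $f,h,q,g$ are convex, or if $T\le T_0$, then {\rm(A2)} holds and $-U$ gives the unique optimal control of Problem (MF). Moreover,
\begin{equation}\label{stab}
\E\sup_{s}|X^{x,\mu}_s-X^{x,\nu}_s|^2\le C\,\mathcal D(\mu,\nu),\qquad
\mathcal D(\mu,\nu):=\E\Big[\int_t^T|p^\mu_s-p^\nu_s|^2ds+|\pi^\mu-\pi^\nu|^2\Big].
\end{equation}
\end{lemma}

We record two consequences of (A2). First, the cost of the optimal control in \eqref{indiv}, viewed as a function of the starting point, touches $u$ from above at $x$. Their gradients agree there, so
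\begin{equation}\label{repr}
U(t,x,\mu)=\E\Big[e^{A^\top(T-t)}\big(\nabla h(X_T^{x,\mu})+\pi^\mu\big)+\int_t^Te^{A^\top(s-t)}\big(\nabla f(X_s^{x,\mu})+p_s^\mu\big)ds\Big].
\end{equation}
Second, using this same control in the problem with the prices of $\nu$ gives
\[
u(t,x,\mu)-u(t,x,\nu)\ge\E\Big[\int_t^T(p_s^\mu-p_s^\nu)\cdot X_s^{x,\mu}ds+(\pi^\mu-\pi^\nu)\cdot X_T^{x,\mu}\Big].
\]
Integrate against $\mu$, exchange $\mu$ and $\nu$, and add. This yields the Lasry-Lions inequality
\begin{equation}\label{LL}
\begin{aligned}
&\big\langle\mu-\nu,\,u(t,\cdot,\mu)-u(t,\cdot,\nu)\big\rangle\\
&\qquad\ge\E\Big[\int_t^T(p_s^\mu-p_s^\nu)\cdot(m^\mu_s-m_s^\nu)\,ds+(\pi^\mu-\pi^\nu)\cdot(m^\mu_T-m^\nu_T)\Big].
\end{aligned}
\end{equation}

Throughout the paper we set
\[
(\psi,j):=(h,0)\ \text{ if $h$ is not quadratic},\qquad(\psi,j):=(f,1)\ \text{ if $h$ is quadratic}.
\]

\textbf{(A3).} The function $D^2\psi$ has no non-zero period. Moreover, there is no orthogonal decomposition $\R^d=E_1\oplus E_2$ into non-zero subspaces such that $\partial_{e_1}\partial_{e_2}\psi$ is constant for all $e_1\in E_1$ and $e_2\in E_2$.

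\medskip
For $d=1$ this only says that $\psi''$ is not periodic, constants being counted as periodic. In every dimension it holds for $\psi(x)=\sqrt{1+|x|^2}$. It also holds for a quadratic plus a non-zero integrable function, as one sees by taking Fourier transforms.

\subsection{$N$-particle systems}

Given $\mathbf x=(x_1,\dots,x_N)\in(\R^d)^N$, let $X^i$ follow \eqref{sde} from $x_i$, with control $\alpha^i$ and its own independent Brownian motion $W^i$ in place of $W$. The controls may depend on all the noises. Put $m^N_s:=\frac1N\sum_iX_s^i$ and $\mu_{\mathbf x}:=\frac1N\sum_i\delta_{x_i}$.

\medskip
\textbf{Problem (LP).} Minimize the average over $i$ of the costs \eqref{cost}, with $(X^i,\alpha^i,m^N)$ in place of $(X,\alpha,m)$.

\medskip
We denote the value by $V^N(t,\mathbf x)$. For convex data, the optimal feedback of particle $i$ is $-U_i^N$, where $U_i^N:=N\nabla_{x_i}V^N$.

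\section{Recovering the distribution in Problem (MF)}

\subsection{Perturbing the common noise}

A common shock $z$ changes the drift of the particle at $x$ by
\[
\Delta(s,x,\mu,z):=w(s,x+z,\tau_z\mu)-w(s,x,\mu).
\]
Clearly $|\Delta|\le C|z|$. What matters is the part which varies with $x$, namely
\[
v(s,x,\mu,z):=\Delta(s,x,\mu,z)-\Delta(s,0,\mu,z).
\]
Write $M(x):=D^2\psi(x)-D^2\psi(0)$.

\begin{lemma}\label{expand}
Suppose {\rm(A1)} and {\rm(A2)}, and let $\delta:=T-s\le1$. Then $|v(s,x,\mu,z)|\le C\delta^j|z|$ and
\[
\big|v(s,x,\mu,z)+\delta^jM(x)z\big|\le C\delta^j|z|\Big(|z|+\sqrt\delta\,(1+|x|+\|\mu\|)\Big).
\]
\end{lemma}

\pf
Let $(X,\mu_\cdot)$ and $(X',\mu'_\cdot)$ solve \eqref{flow} from $(s,x,\mu)$ and $(s,x+z,\tau_z\mu)$, with the same noises. Gronwall's inequality gives
\begin{equation}\label{gron}
|X'_r-X_r-z|+W_2(\mu_r',\tau_z\mu_r)\le C\delta|z|,\qquad\E|X_r-x|\le C\sqrt\delta\,(1+|x|+\|\mu\|),
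\end{equation}
the first bound being pathwise. The prices in \eqref{repr} do not depend on $x$. Hence $v=R(0)-R(x)$, where
\[
R(x):=\E\Big[e^{A^\top\delta}\big(\nabla h(X'_T)-\nabla h(X_T)\big)+\int_s^Te^{A^\top(r-s)}\big(\nabla f(X_r')-\nabla f(X_r)\big)dr\Big].
\]
For $\chi\in\{f,h\}$, the difference $\nabla\chi(X_r')-\nabla\chi(X_r)$ is $O(|z|)$, and
\begin{equation}\label{taylor}
\nabla\chi(X_r')-\nabla\chi(X_r)=D^2\chi(x)z+O\big(|z|(\delta+|z|+|X_r-x|)\big).
\end{equation}
Together with \eqref{gron}, this proves the lemma for $j=0$.

Let $j=1$, so that $D^2h$ is a constant matrix $H$. The first term of $R(x)$ is $e^{A^\top\delta}H\,\E[X_T'-X_T]$. By \eqref{gron} it equals $e^{A^\top\delta}Hz+O(\delta|z|)$. The second term is $O(\delta|z|)$. Thus $|v|\le C\delta|z|$. Using this bound at the times $r\in[s,T]$, and \eqref{gron} once more, we obtain
\[
X_T'-X_T=z+\int_s^T\Delta(r,X_r,\mu_r,z)\,dr+O(\delta^2|z|)=z+\int_s^T\Delta(r,0,\mu_r,z)\,dr+O(\delta^2|z|).
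\]
So the first term of $R$ is independent of $x$ up to $O(\delta^2|z|)$. Applying \eqref{taylor} to the second term completes the proof.
\eop

Let $\mathcal T$ be the space of smooth complex functions on $\R^d$ whose derivatives of each order $\ge1$ are bounded. For $e\in\R^d$ set
\[
K_e\phi:=(D^2\psi\,e)\cdot\nabla\phi .
\]
If $\phi\in\mathcal T$, then $\partial_e\phi$ and $K_e\phi$ are bounded elements of $\mathcal T$. For $t<T$ and $\mu,\nu\in\Pt$, define the random signed measure
\begin{equation}\label{rho}
\rho(\omega):=\int\mathcal L\big(X_T^{x,\mu}(\omega)\big)\,(\mu-\nu)(dx).
\end{equation}
Here both populations are transported by the drift which $\mu$ generates.

\begin{lemma}\label{needle}
Suppose {\rm(A1)} and {\rm(A2)}. Let $\phi\in\mathcal T$, $z\in\R^d$, $|e|=1$ and $0<\eta\le\min(1,T-t)$. Then
\begin{align}
\|\langle\rho,\phi(\cdot+z)\rangle\|_1&\le e^{C|z|^2/\eta}\|\langle\rho,\phi\rangle\|_2+C\eta|z|,\label{shift}\\
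\|\langle\rho,\partial_e\phi\rangle\|_1+\|\langle\rho,K_e\phi\rangle\|_1&\le C\eta^{-5/2}\|\langle\rho,\phi\rangle\|_2+C\eta^{1/2}.\label{loop}
\end{align}
The constant $C$ depends on the data, on $U$, on $\phi$ and on a bound for $\|\mu\|+\|\nu\|$, but not on $t$, $\eta$ or $z$.
\end{lemma}

\pf
Let $\omega'=\omega+\sigma_0^{-1}\int_t^\cdot\theta_sds$, where $\theta$ is adapted to the Brownian motion $\omega$ and $\int_t^T|\sigma_0^{-1}\theta_s|^2ds\le\kappa$ for a constant $\kappa$. Girsanov's theorem and the Cauchy-Schwarz inequality give
\begin{equation}\label{girs}
\|\langle\rho(\omega'),\phi\rangle\|_1\le e^{\kappa/2}\|\langle\rho(\omega),\phi\rangle\|_2 .
\end{equation}
Below, $\theta$ vanishes before $T-\eta$, and $X=X^{x,\mu}$.

\emph{A shift.} Take $\theta=z/\eta$ on $[T-\eta,T]$. By Gronwall's inequality, $X_T(\omega')=X_T(\omega)+z+O(\eta|z|)$, uniformly in $x$ and in the noises. So \eqref{girs} gives \eqref{shift}. Now choose $z=\sqrt\eta\,e$. Since $\phi(\cdot+z)-\phi=\sqrt\eta\,\partial_e\phi+O(\eta)$, we obtain the bound for $\partial_e\phi$ in \eqref{loop}.

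\emph{A loop.} On $[T-\eta,T]$ take
\[
\zeta_s:=\sqrt\eta\,\sin\Big(\frac{\pi(T-s)}\eta\Big)e,\qquad\theta_s:=\dot\zeta_s-\Delta(s,0,\mu_s(\omega),\zeta_s).
\]
Then \eqref{girs} holds with $\kappa$ independent of $\eta$. Put $\tilde X_s:=X_s(\omega')-\zeta_s$ and $\tilde\mu_s:=\tau_{-\zeta_s}\mu_s(\omega')$, and keep $X_s,\mu_s$ for the unperturbed solution. We have
\begin{align*}
\frac d{ds}(\tilde X_s-X_s)&=w(s,\tilde X_s+\zeta_s,\tau_{\zeta_s}\tilde\mu_s)-w(s,X_s,\mu_s)-\Delta(s,0,\mu_s,\zeta_s)\\
&=v(s,X_s,\mu_s,\zeta_s)+O\big(|\tilde X_s-X_s|+W_2(\tilde\mu_s,\mu_s)\big).
\end{align*}
By Lemma \ref{expand}, the term $v$ is bounded by $C\eta^{j+1/2}$. Apply Gronwall's inequality, first to the $L^2$ norm of $\tilde X-X$ over $(x,W)$ with $x\sim\mu$, and then pathwise. This shows that $W_2(\tilde\mu_s,\mu_s)$ and $|\tilde X_s-X_s|$ are at most $C\eta^{j+3/2}$. Since $\zeta_T=0$,
\[
X_T(\omega')-X_T(\omega)=\int_{T-\eta}^Tv(s,X_s,\mu_s,\zeta_s)\,ds+O(\eta^{j+5/2})=-c_j\eta^{j+3/2}M(X_T)e+\mathcal E,
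\]
where $c_j:=\int_0^1r^j\sin(\pi r)\,dr>0$. Lemma \ref{expand}, the Lipschitz continuity of $M$ and the bound $\E|X_T-X_s|\le C\sqrt\eta\,(1+|x|)$ give $\E|\mathcal E|\le C\eta^{j+2}(1+|x|)$. We expand $\phi$ to first order and integrate against $\mu-\nu$:
\[
\big\|\langle\rho(\omega')-\rho(\omega),\phi\rangle+c_j\eta^{j+3/2}\langle\rho(\omega),Me\cdot\nabla\phi\rangle\big\|_1\le C\eta^{j+2}.
\]
With \eqref{girs}, this bounds $\|\langle\rho,Me\cdot\nabla\phi\rangle\|_1$ by the right side of \eqref{loop}. Finally, $K_e\phi-Me\cdot\nabla\phi$ is a derivative of $\phi$ in a constant direction, which has already been estimated.
\eop

\subsection{From the mean to all frequencies}

For a tempered distribution $b$, let $\spec b$ be the support of its Fourier transform, normalized so that $\spec e^{il\cdot x}=\{l\}$. The set $S:=\spec\psi\setminus\{0\}$ satisfies $S=-S$.

\begin{lemma}\label{modes}
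Suppose {\rm(A1)} and {\rm(A3)}. Let $Z\subset\R^d$ be a closed set which contains $S\cup\{0\}$ and satisfies
\begin{equation}\label{rule}
k\in Z,\quad l\in S,\quad k\cdot l\ne0\quad\Longrightarrow\quad k+l\in Z.
\end{equation}
Then $Z=\R^d$.
\end{lemma}

\pf
We first note that a bounded continuous $b$ with $\spec b\subset\{l:l\cdot z\in2\pi\mathbb Z\}$ has period $z$. Indeed, $\hat b$ has finite order, so it is annihilated by a high power of $e^{il\cdot z}-1$. Hence $n\mapsto b(x+nz)$ is a polynomial on $\mathbb Z$, and it is constant because it is bounded.

Every proper closed subgroup of $\R^d$ lies in a set $\{l:l\cdot z\in2\pi\mathbb Z\}$ with $z\neq0$. Since $D^2\psi$ has no non-zero period, $S$ generates a dense subgroup. In particular $S$ spans $\R^d$.

Next, join two points of $S$ when they are not orthogonal. We claim that this graph is connected. Otherwise $S\subset E_1\cup E_2$ for an orthogonal decomposition into non-zero subspaces. Let $b=\partial_{e_1}\partial_{e_2}\psi$ with $e_i\in E_i$. If $\hat\chi\in C_c^\infty(\R^d\setminus E_2)$, then $(\tr D^2\psi)*\chi$ is bounded and has spectrum in $E_1$. By the first paragraph it is invariant along $E_2$, so $|l|^2\hat\chi(l)\hat b(l)=0$. Thus $\spec b\subset E_2$, and by symmetry $\spec b\subset\{0\}$. Being bounded, $b$ is constant, contrary to (A3).

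It now suffices to prove that $Z+S\subset Z$. Let $k\in Z$ and $l\in S$; we may assume $k\ne0$. There is a chain $l_1,\dots,l_n=l$ in $S$ with $k\cdot l_1\ne0$ and $l_i\cdot l_{i+1}\ne0$. We show that $k+l\in Z$ by induction on $n$, for all $k\in Z$ at once. The case $n=1$ is \eqref{rule}. For $n\ge2$ we may assume $k\cdot l_2=0$, since otherwise the chain can be shortened. Changing the sign of $l_1$ if necessary, we arrange that $(k+l_1+l)\cdot l_1\ne0$. Now $k+l_1\in Z$ and $(k+l_1)\cdot l_2\ne0$, so $k+l_1+l\in Z$ by induction. Applying \eqref{rule} with $-l_1$ gives $k+l\in Z$.
\eop

We also need backward uniqueness for a drift which may be unbounded. The proof, by the Dirichlet quotient method of \cite{BT}, is in the Appendix.

\begin{lemma}\label{back}
Let $b:[t,T]\times\R^d\to\R^d$ be continuous and uniformly Lipschitz in $x$, and let $\sigma$ be invertible or zero. For the equation $dZ_s=b(s,Z_s)ds+\sigma dW_s$, the map $\mathcal L(Z_t)\mapsto\mathcal L(Z_T)$ is injective on $\Pt$.
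\end{lemma}

\begin{proposition}\label{key}
Suppose {\rm(A1)--(A3)}, and let $t<T$. If $p^\mu=p^\nu$ on $[t,T]$ and $m_T^\mu=m_T^\nu$ almost surely, then $\mu=\nu$.
\end{proposition}

\pf
Note that $\pi^\mu=\pi^\nu$ as well. Fix $s\in[t,T]$. By the flow property and the independence of increments, for almost every path of $\omega$ on $[t,s]$ the flows restarted from $(s,\mu_s)$ and $(s,\nu_s)$ have almost surely the same prices. They therefore define the same problem \eqref{indiv}. By (A2) and continuity, almost surely
\begin{equation}\label{same}
U(s,\cdot,\mu_s)=U(s,\cdot,\nu_s)\qquad\text{for all }s\in[t,T].
\end{equation}
In particular the measure \eqref{rho} is $\rho=\mu_T-\nu_T$.

Let $\mathcal N$ be the space of $\phi\in\mathcal T$ such that $\langle\rho,\phi\rangle=0$ almost surely. It contains the affine functions. Letting $\eta\to0$ in Lemma \ref{needle}, we see that it is invariant under translations and under every $K_e$. The set
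\[
Z:=\{k\in\R^d:\ e^{ik\cdot x}\in\mathcal N\}
\]
is closed and contains $0$.

We claim that $\spec b\subset Z$ for every bounded $b\in\mathcal N$. By translation invariance and continuity in $z$, almost surely $\int b(x+z)\rho(dx)=0$ for all $z$. Wiener's theorem \cite[Theorem 9.3]{Rudin} states that if $\chi\in L^1$, $b\in L^\infty$ and $\chi*b=0$, then $\hat\chi$ vanishes on $\spec b$. We apply it to the convolution of a Gaussian with the reflection of $\rho$, and the claim follows.

Let $l\in S$ and $k\cdot l\ne0$. The Fourier transform of $\partial_k\partial_l\psi$ is $\hat\psi$ times a polynomial which does not vanish at $l$. Hence $l\in\spec\partial_k\partial_l\psi$. Since
\[
K_l(l\cdot x)=\partial_l\partial_l\psi,\qquad K_l(e^{ik\cdot x})=ie^{ik\cdot x}\partial_k\partial_l\psi,
\]
the claim shows that $S\subset Z$ and that \eqref{rule} holds. By Lemma \ref{modes}, $Z=\R^d$. So $\mu_T=\nu_T$ almost surely.

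Fix a path $\omega$ for which this equality and \eqref{same} hold. After subtracting $\sigma_0\omega$, both populations follow the equation of Lemma \ref{back} with $b(s,x)=w(s,x+\sigma_0\omega_s,\mu_s)$. Hence $\mu=\nu$.
\eop

\subsection{The feedback and the forecast}

\begin{theorem}\label{main}
Suppose {\rm(A1)--(A3)}, that $q$ and $g$ are convex, and that $q+g$ is strictly convex. Let $t<T$. Then
\begin{equation}\label{strict}
\big\langle\mu-\nu,\,u(t,\cdot,\mu)-u(t,\cdot,\nu)\big\rangle>0\qquad\text{for all }\mu\ne\nu\text{ in }\Pt.
\end{equation}
The feedback $-U$ is optimal for Problem (MF), the map $\mu\mapsto U(t,\cdot,\mu)$ is injective on $\Pt$, and $r\mapsto V(t,(1-r)\mu+r\nu)$ is strictly convex on $[0,1]$ whenever $\mu\ne\nu$.
\end{theorem}

\pf
If $0\le D^2q\le L$ on the segment $[y,y']$, then $\nabla q(y)-\nabla q(y')=Q(y-y')$ for a symmetric matrix $0\le Q\le L$. Thus
\begin{equation}\label{coco}
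|\nabla q(y)-\nabla q(y')|^2\le L\,\big(\nabla q(y)-\nabla q(y')\big)\cdot(y-y'),
\end{equation}
and likewise for $g$. Suppose that the left side of \eqref{strict} is not positive. Then \eqref{LL} and \eqref{coco} give $\mathcal D(\mu,\nu)=0$. By continuity $p^\mu=p^\nu$ on all of $[t,T]$, and so $\nabla(q+g)(m_T^\mu)=\nabla(q+g)(m_T^\nu)$. Strict convexity gives $m^\mu_T=m_T^\nu$, and Proposition \ref{key} gives $\mu=\nu$. This proves \eqref{strict}.

If $U(t,\cdot,\mu)=U(t,\cdot,\nu)$, then $u(t,\cdot,\mu)-u(t,\cdot,\nu)$ is constant, so $\mu=\nu$ by \eqref{strict}.

Finally, bound $q$ and $g$ from below by their tangent planes at $m_s^\mu$ and $m_T^\mu$. For any control and any $\xi$ with law $\nu$,
\[
J(t,\xi;\alpha)\ge\langle\nu,u(t,\cdot,\mu)\rangle+\E\Big[\int_t^T\big(q(m^\mu_s)-p_s^\mu\cdot m_s^\mu\big)ds+g(m_T^\mu)-\pi^\mu\cdot m_T^\mu\Big].
\]
Equality holds for $\nu=\mu$ and the feedback $-U$. So this feedback is optimal, and
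\[
V(t,\nu)\ge V(t,\mu)+\langle\nu-\mu,u(t,\cdot,\mu)\rangle .
\]
Along a mixture, $V(t,\cdot)$ therefore has a supporting line at every point. By \eqref{strict} the slopes of these lines increase strictly.
\eop

The next theorem concerns forecasts of the mean, and allows non-convex $q$ and $g$.

\begin{theorem}\label{forecast}
Suppose {\rm(A1)--(A3)}, and let $t<T$. If the processes $m^\mu$ and $m^\nu$ have the same law on $C([t,T];\R^d)$, then $\mu=\nu$.
\end{theorem}

\pf
Clearly $\bar\mu=\bar\nu$. For a continuous path $y$ with $y_t=\bar\mu$, and $\xi$ with law $\mu$, solve the Lipschitz McKean-Vlasov equation
\[
X_s=\xi+y_s-y_t+\int_t^s\big[w(r,X_r,\mathcal L(X_r))-B_r^\mu(y)\big]dr+\sigma(W_s-W_t),
\]
where $B^\mu_r(y):=\E\,w(r,X_r,\mathcal L(X_r))$. Then $\E X_s=y_s$. Comparison with \eqref{flow} shows that the non-anticipative map
\[
I^\mu(y):=\sigma_0^{-1}\Big(y-y_t-\int_t^\cdot B^\mu_r(y)\,dr\Big)
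\]
is the two-sided inverse of $\omega\mapsto m^\mu(\omega)$. Under the common law of $m^\mu$ and $m^\nu$, both $I^\mu$ and $I^\nu$ are thus Brownian motions in the canonical filtration. Their difference has finite variation, so it vanishes. Hence $I^\mu(m^\nu(\omega))=\omega$, that is, $m^\nu=m^\mu$ almost surely. Proposition \ref{key} applies.
\eop

\begin{remark}\rm
The proofs also cover non-potential mean field games. Replace $\nabla q$ and $\nabla g$ in the definition of the prices by two Lipschitz maps, so that (A2) asks for a Lipschitz equilibrium feedback. Proposition \ref{key} and Theorem \ref{forecast} are unchanged. If each map is either constant or strictly monotone, and they are not both constant, then \eqref{LL} again gives \eqref{strict} and the injectivity of $\mu\mapsto U(t,\cdot,\mu)$.
\end{remark}

\subsection{LQ case and examples}\label{LQ}

Let $f,h$ be quadratic, in the setting of Lemma \ref{exist}. Split $X$ and $\alpha$ into their conditional means and centered parts. The dynamics and the cost split accordingly, and the problem for the conditional mean involves $\mu$ only through $\bar\mu$. By uniqueness, the prices and hence $U(t,\cdot,\mu)$ depend only on $\bar\mu$. This is the situation of \cite{LMWZ}. Together with Lemma \ref{exist} and Theorem \ref{main}, it gives an alternative with no intermediate case.

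\begin{corollary}
Suppose {\rm(A1)}, that $f,h,q,g$ are convex, and that $q+g$ is strictly convex. Suppose also that each of $f,h$ is a quadratic plus an integrable function. If both are quadratic, then $U(t,\cdot,\mu)$ depends only on $\bar\mu$. Otherwise $U(t,\cdot,\mu)$ determines $\mu$, for every $t<T$.
\end{corollary}

\begin{example}\label{nonoise}\rm
Let $\sigma_0=0$ and $q=0$, and keep the other assumptions. Then $m^\mu_T$ is a deterministic vector, Lipschitz in $\mu$, and problem \eqref{indiv} depends on $\mu$ only through this vector. So $d$ continuous statistics give the feedback exactly, whatever $f$ and $h$ are. Under the hypotheses of Theorem \ref{main}, an arbitrarily small common noise replaces these $d$ numbers by the whole distribution.
\end{example}

\begin{example}\rm
Neither half of (A3) can be dropped. Take $A=0$ and $f=0$, in the setting of Lemma \ref{exist}. If $h$ has a period $z\ne0$, then the optimal control in \eqref{indiv} is $z$-periodic in the starting point. Two measures with the same mean and the same image in $\R^d/\mathbb Zz$ then have the same prices and the same feedback. If $h(x)=h_1(x_1)+h_2(x_2)$ on $\R^2$, then \eqref{indiv} splits by coordinates, and the feedback depends only on the two marginals of $\mu$. We do not determine in general which measures share a feedback when (A3) fails.
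\end{example}

\section{Non-convex data}

We now drop (A2), (A3) and the global convexity of $q$ and $g$. We keep only a local condition.

\medskip
\textbf{(A4).} There is an open ball $B$ on which $q$ and $g$ are convex and $D^2(q+g)$ is positive definite.

\medskip
For example, this holds if $d=1$, one of $q,g$ vanishes, and the other is bounded and not constant. Lemma \ref{exist} provides $U$ for $T-t\le T_0$. For such $t<T$, let $k(t)\in\mathbb N\cup\{\infty\}$ be the least $k$ for which
\[
U(t,x,\mu)=\tilde U(x,\Phi(\mu))\qquad\text{for all }(x,\mu),
\]
with $\Phi:\Pt\to\R^k$ continuous and $\tilde U$ arbitrary. Both may depend on $t$ in any way.

\begin{theorem}\label{nonconvex}
Suppose {\rm(A1)} and {\rm(A4)}. If $f$ and $h$ are quadratic, then $k(t)\le d$. Otherwise $k(t)\to\infty$ as $t\uparrow T$.
\end{theorem}

\pf
The first assertion was shown in Section \ref{LQ}. In the other case $\psi$ is not quadratic.

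\emph{Step 1.} Let $\mathcal O$ be the smallest real vector space which contains the real affine functions and is invariant under all $\partial_e$ and $K_e$. We claim that $\dim\mathcal O=\infty$.

A finite-dimensional space of smooth functions which is invariant under differentiation consists of exponential polynomials. The entries of $D^2\psi$ belong to $\mathcal O$ and are bounded. So if $\dim\mathcal O<\infty$, then $D^2\psi$ is a non-constant trigonometric polynomial. Let $l\ne0$ be one of its frequencies of maximal length. Since $D^2\psi$ is a Hessian, the corresponding coefficient is $a\,l\,l^\top$ with $a\ne0$. The only way to write $nl$ as a sum of $n$ vectors of length at most $|l|$ is $l+\dots+l$. Hence the trigonometric polynomial $K_l^n(l\cdot x)$ has the non-zero coefficient $i^{n-1}(n-1)!\,(a|l|^4)^n$ at the frequency $nl$. As $n$ is arbitrary, this is a contradiction.

\emph{Step 2.} Suppose that $k(t_n)\le k$ along a sequence with $\varepsilon_n:=T-t_n\to0$, and let $\Phi_n:\Pt\to\R^k$ be corresponding statistics. Choose $\phi_0,\dots,\phi_k\in\mathcal O$, linearly independent modulo constants. There are finitely supported signed measures $\gamma_0,\dots,\gamma_k$ of total mass zero with $\langle\gamma_i,\phi_{i'}\rangle=\delta_{ii'}$.

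Shrink $B$ so that $q+g$ is strongly convex on it. Let $\mu_*$ be a finitely supported probability measure which charges all atoms of the $\gamma_i$ and whose mean is the center of $B$. For a small $\kappa>0$, the measures
\[
\mu^\theta:=\mu_*+\kappa\sum_{i=0}^k\theta_i\gamma_i,\qquad\theta\in\mathbb S^k,
\]
are probabilities whose means lie in a compact subset of $B$. By the Borsuk-Ulam theorem there is $\theta^n$ with $\Phi_n(\mu^{\theta^n})=\Phi_n(\mu^{-\theta^n})$. From now on take $t=t_n$, $\mu=\mu^{\theta^n}$ and $\nu=\mu^{-\theta^n}$, and let $\rho_n$ be given by \eqref{rho}. The two feedbacks agree, so the left side of \eqref{LL} is zero.

\emph{Step 3.} Call a sequence \emph{negligible} if it is $O(\varepsilon_n^a)$ for every $a>0$. We show that $\|\langle\rho_n,x\rangle\|_2$ is negligible.

Pathwise, $|m^\mu_s-m_s^\nu|\le C$, and each mean moves by at most $C(\varepsilon_n+\sup_s|\omega_s|)$. So both means stay in $B$, except on an event of probability at most $Ce^{-c/\varepsilon_n}$. Off this event \eqref{coco} applies to $q$ and $g$. On it, all the terms in \eqref{LL} and in $\mathcal D$ are bounded. Hence $\mathcal D(\mu,\nu)$ is negligible.

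The prices are $\frac12$-H\"older continuous in time with values in $L^2$. For $\eta\le\varepsilon_n$ we thus have
\[
\|p_T^\mu-p_T^\nu\|_2^2\le C\eta+2\eta^{-1}\mathcal D(\mu,\nu).
\]
Taking for $\eta$ an arbitrary power of $\varepsilon_n$, we see that the left side is negligible. So is $\|\pi^\mu-\pi^\nu\|_2$. By the strong convexity of $q+g$ on $B$, $\|m_T^\mu-m_T^\nu\|_2$ is negligible as well. Finally,
\[
\langle\rho_n,x\rangle=m_T^\mu-m_T^\nu+\int\E\big[X_T^{x,\nu}-X_T^{x,\mu}\,\big|\,\omega\big]\,\nu(dx),
\]
and the last term is controlled by \eqref{stab}.

\emph{Step 4.} Suppose that $\|\langle\rho_n,\phi\rangle\|_2$ is negligible for some $\phi\in\mathcal T$. Apply \eqref{loop} with $\eta=\varepsilon_n^{2a}$, where $a\ge1$ is arbitrary. It follows that $\langle\rho_n,\partial_e\phi\rangle$ and $\langle\rho_n,K_e\phi\rangle$ are negligible in $L^1$. These variables are uniformly bounded, so they are also negligible in $L^2$. By Step 3 and induction, $\|\langle\rho_n,\phi\rangle\|_2\to0$ for every $\phi\in\mathcal O$.

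On the other hand, the particles move by $O(\sqrt{\varepsilon_n})$ in $L^2$, so
\[
\langle\rho_n,\phi_i\rangle=\langle\mu-\nu,\phi_i\rangle+O(\sqrt{\varepsilon_n})=2\kappa\theta^n_i+O(\sqrt{\varepsilon_n})\qquad\text{in }L^2.
\]
This contradicts $|\theta^n|=1$.
\eop

\section{Consequences for Problem (LP)}

Suppose that a coordinator observes all $N$ particles and broadcasts $k$ numbers, and that each particle then acts on these numbers and on its own state. We show that, under the assumptions below, this cannot reproduce the optimal feedback even asymptotically.

\begin{lemma}\label{conv}
Suppose {\rm(A1)} and that $f,h,q,g$ are convex. Then $|U_i^N(t,\mathbf x)-U(t,x_i,\mu_{\mathbf x})|\le CN^{-1/2}$, with $C$ independent of $N$, $i$ and $\mathbf x$.
\end{lemma}

\pf
Let $\hat X^i$ solve \eqref{flow} from $(x_i,\mu_{\mathbf x})$ with the noise $W^i$, and let $\hat\alpha^i$ be its control. Given $W^0$, these processes are independent and have bounded variances, and their means average to $m:=m^{\mu_{\mathbf x}}$. Hence $\|\frac1N\sum_i\hat X^i_s-m_s\|_2\le CN^{-1/2}$.

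For the norm $(\frac1N\sum_i\E\int|\alpha^i_s|^2ds)^{1/2}$, the cost of Problem (LP) is $1$-strongly convex. Its gradient is $(\alpha^i+Y^i)_i$, where $Y^i$ is given by \eqref{adj} below with the prices $\nabla q(m^N_s)$ and $\nabla g(m_T^N)$. At $\hat\alpha$ this expression would vanish if $m^N$ were replaced by $m$, so its norm is $O(N^{-1/2})$. Therefore the optimal control is within $CN^{-1/2}$ of $\hat\alpha$, and its empirical mean satisfies $\sup_s\|m^N_s-m_s\|_2\le CN^{-1/2}$.

At the optimum, $\alpha^i$ solves the individual problem with the empirical prices, and $U_i^N(t,\mathbf x)=Y_t^i$. The lemma now follows from \eqref{stab2}.
\eop

\begin{theorem}\label{particles}
Suppose {\rm(A1)} and {\rm(A3)}, that $f,h,q,g$ are convex, and that $q+g$ is strictly convex. For every $t<T$ and $k\ge1$ there are $c,R,N_0>0$ with the following property. If $N\ge N_0$, $\Phi:(\R^d)^N\to\R^k$ is continuous and $\tilde U_1,\dots,\tilde U_N$ are arbitrary functions, then
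\[
\sup_{|x_1|,\dots,|x_N|\le R}\ \max_{1\le i\le N}\big|U_i^N(t,\mathbf x)-\tilde U_i(x_i,\Phi(\mathbf x))\big|\ge c.
\]
\end{theorem}

\pf
Fix a unit vector $e$. For $\theta\in\mathbb S^k$, let $\mu^\theta$ be the uniform measure on the points $(3a+\theta_a)e$, $0\le a\le k$. Then $\mu^\theta\ne\mu^{-\theta}$. By Theorem \ref{main} and the compactness of $\mathbb S^k$, there are points $y_1,\dots,y_n$ and $c>0$ such that
\[
\max_{i\le n}|U(t,y_i,\mu^\theta)-U(t,y_i,\mu^{-\theta})|\ge3c\qquad\text{for all }\theta.
\]
Define $\mathbf x^\theta$ by placing the first $n$ particles at $y_1,\dots,y_n$ and dividing the others as evenly as possible among the atoms of $\mu^\theta$, with an assignment which does not depend on $\theta$. Then $W_2(\mu_{\mathbf x^\theta},\mu^\theta)\le CN^{-1/2}$. By Lemma \ref{conv}, for large $N$ and all $\theta$,
\[
\max_{i\le n}|U^N_i(t,\mathbf x^\theta)-U^N_i(t,\mathbf x^{-\theta})|\ge2c.
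\]
The Borsuk-Ulam theorem gives a $\theta$ with $\Phi(\mathbf x^\theta)=\Phi(\mathbf x^{-\theta})$. For $i\le n$ the approximations at these two configurations coincide, so one of the errors is at least $c$.
\eop

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent{\bf Proof of Lemma \ref{exist}.}\quad
The state is affine in $(\xi,\alpha)$, and two controls with the same initial state satisfy
\[
\E\sup_s|X_s^\alpha-X_s^{\alpha'}|^2\le Te^{2|A|T}\,\E\int_t^T|\alpha_s-\alpha'_s|^2ds.
\]
Hence, in both cases of the lemma, the costs in \eqref{cost} and \eqref{indiv} are $\frac12$-strongly convex in $\alpha$. Both have the gradient $\alpha+Y$, where
\begin{equation}\label{adj}
Y_s=\E\Big[e^{A^\top(T-s)}\big(\nabla h(X_T)+\pi\big)+\int_s^Te^{A^\top(r-s)}\big(\nabla f(X_r)+p_r\big)dr\,\Big|\,\mathcal F_s\Big].
\end{equation}
In \eqref{indiv} the prices $(p,\pi)$ are given, while in \eqref{cost} they are computed from the control itself. The gradient is strongly monotone in $\alpha$, and Lipschitz in $\alpha$, in the initial state and in the given prices. So each problem has a unique minimizer, which is Lipschitz in these parameters. For two individual problems with arbitrary square integrable prices, this gives
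\begin{equation}\label{stab2}
\E\sup_s|X_s-X_s'|^2+\E|Y_t-Y_t'|^2\le C\Big(|x-x'|^2+\E\int_t^T|p_s-p'_s|^2ds+\E|\pi-\pi'|^2\Big).
\end{equation}
The same argument works in the filtration of Problem (LP).

The first order conditions show that the optimizer of Problem (MF) is the individual optimizer for its own prices, started at $x=\xi$. By uniqueness these prices depend only on the law $\mu$ of $\xi$, and they are Lipschitz in $\mu$. Define $U(t,x,\mu):=Y_t$ for the individual optimizer started at $x$. It is Lipschitz in $(x,\mu)$ by \eqref{stab2}, and it equals $\nabla_xu$ by the envelope theorem. The first order conditions are preserved when we condition on the past at time $s$. Uniqueness therefore gives $\alpha_s=-Y_s=-U(s,X_s,\mu_s)$. Together with \eqref{adj}, this yields
\[
|U(t,x,\mu)-U(s,x,\mu)|\le C\sqrt{s-t}\,(1+|x|+\|\mu\|).
\]
Thus (A2) holds, and \eqref{stab} is a case of \eqref{stab2}.
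\eop

\noindent{\bf Proof of Lemma \ref{back}.}\quad
If $\sigma=0$, the flow of $b$ is a homeomorphism. Otherwise a linear change of variables reduces us to $\sigma=I$. In this proof $\Delta$ is the Laplacian, and $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\R^d)$.

Take two different initial laws. By cutting off at scale $n$ and mollifying, choose smooth compactly supported $b_n$ which converge to $b$ locally uniformly and have uniformly bounded Lipschitz constants in $x$. Let $r=r^n_s$ be the density of the difference of the two laws at time $s>t$, for the drift $b_n$. It lies in every Sobolev space $H^k$, has $L^1$ norm at most $2$, and solves $\partial_sr=\frac12\Delta r-\dv(b_nr)$. All constants below are independent of $n$.

Put $H=\|r\|^2$ and $D=\|\nabla r\|^2$. Integration by parts gives $|(\Delta r,b_n\cdot\nabla r)|\le CD$, and therefore
\[
|H'+D|\le CH,\qquad D'\le-\|\Delta r\|^2+2(\Delta r,r\dv b_n)+CD.
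\]
While $H>0$, let $Q=D/H$. Since $\|\Delta r+Qr\|^2=\|\Delta r\|^2-QD$,
\[
HQ'=D'-QH'\le-\|\Delta r+Qr\|^2+2(\Delta r+Qr,r\dv b_n)+CD\le C(H+D).
\]
Consequently
\begin{equation}\label{freq}
Q'\le C(1+Q),\qquad(\log H)'\ge-Q-C.
\end{equation}

Nash's inequality $H^{1+2/d}\le CD\|r\|_{L^1}^{4/d}$ gives $H(s)\le C(s-t)^{-d/2}$. Hence $\int_{s_0}^TD\,ds\le C(s_0)$ for each $s_0>t$. Some $\chi\in C_c^\infty$ distinguishes the initial laws, and $s\mapsto(r^n_s,\chi)$ is Lipschitz uniformly in $n$. So $H\ge c>0$ on an interval $[s_0,s_1]\subset(t,T)$ which does not depend on $n$. At some point of this interval $Q\le C$. Starting from that point, \eqref{freq} shows that $H$ does not vanish, and that $H(T)\ge c'>0$ and $D(T)\le C$.

Suppose that the terminal laws for the drift $b$ are equal. By the stability of stochastic differential equations, the Fourier transforms $\hat r^n_T$ tend to $0$ pointwise, and they are bounded by $2$. By Plancherel's theorem,
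\[
c'\le H(T)\le C\int_{|l|\le R}|\hat r_T^n(l)|^2dl+R^{-2}D(T).
\]
Letting $n\to\infty$ and then $R\to\infty$ gives a contradiction.
\eop

\end{document}
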